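\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\clock}{\mathsf{s}}
\newcommand{\acc}{\mathsf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\bfseries The Sharp Time Horizon of the Mean-Field Approximation\\
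for Multi-Head Self-Attention under Cross-Entropy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huan and Yuan compared stochastic gradient descent (SGD) for a causal attention layer with its infinite-head limit, assuming that all heads stay in a given compact set. This paper removes that assumption and determines how long the comparison lasts. For $N$ heads, step size $\varepsilon$ and initial matrices of bounded operator norm, we prove an error bound of the optimal order $N^{-1/2}+\varepsilon^{1/2}$. It has no logarithmic factors, and at each fixed time its constant is bounded independently of all dimensions and of the sequence length. The constant is controlled by the residual accumulated along the limiting flow. It grows at most quasi-polynomially in time once the flow has fitted a finite data set, and at most doubly exponentially in general. The double exponential is attained, with the same leading exponent: for normalized data and bounded head dimension and sequence length, the worst-case time up to which the limiting PDE predicts the risk of SGD is $(\frac14+o(1))\log\log\min\{N,1/\varepsilon\}$.
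\end{abstract}

\section{Introduction}

The output of a multi-head attention layer \cite{Vaswani} is a sum over heads, as the output of a shallow network is a sum over neurons. For shallow networks, this structure leads to a description of training by a transport equation for the law of one neuron \cite{MMN,CB}. Such a description is useful to the extent that one knows its accuracy, and the length of training over which that accuracy persists.

Huan and Yuan \cite{HY} developed this theory for one causal softmax attention layer with cross-entropy loss, in which the four matrices $\omega=(W_Q,W_K,W_V,W_O)\in\R^{d_\omega}$ of every head are trained. Their propagation-of-chaos theorem \cite[Theorem 5.2]{HY} concerns sequences of length $L$ and times up to $T$. With probability at least $1-e^{-z^2}$, it bounds the error in the risk and in a Lipschitz observable by
\begin{equation}\label{eq:HY}
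C_T\Bigl[\varepsilon+\sqrt\varepsilon\bigl(\sqrt{d_\omega}+\sqrt{\log N}+z\bigr)
+N^{-1/2}\bigl(\sqrt L+\sqrt{\log(\lfloor T/\varepsilon\rfloor+1)}+z\bigr)\Bigr].
\end{equation}
The constant depends on $L$, on $d_\omega$, and on a compact set that is assumed to contain all heads. Cross-entropy training can drive the weights to infinity, so this set hides a further dependence on $T$. The elementary bound on its radius is doubly exponential in $T$, and inserting that bound in the Gronwall argument gives a triply exponential constant.

For two-layer networks, Mei, Misiakiewicz and Montanari \cite{MMM} removed the dimension from the width error, while keeping it in the step-size error. A restriction $T=o(\log\log N)$ occurs in one of their upper bounds, for noisy SGD. Glasgow and Bruna \cite{GB} used the decay of the loss to obtain time-uniform estimates for shallow networks. Wang and Yang \cite{WY} proved matching upper and lower bounds of this kind for bounded smooth features and full-batch training. For attention, Petit, Poon and Peyr\'e \cite{PPP} proved well-posedness and stability of the flow when the query and key matrices are merged, and they point out that the factorized model need not satisfy their hypotheses. Herty and Liu \cite{HL} quantified the large-head limit of the forward pass on a compact parameter set. To our knowledge, the time horizon for the factorized model has not been determined before.

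We prove three results. First, Theorem~\ref{thm:main} replaces \eqref{eq:HY} by
\[
(2+T)^Ce^{C\Lambda}(1+z)\bigl(N^{-1/2}+\sqrt\varepsilon\bigr),
\qquad
\Lambda=\min\bigl\{(d_k+\log L)e^{4\acc},\ (1+\clock)^2e^{8\acc}\bigr\}.
\]
Here $d_k$ is the head dimension, $\clock$ is the integrated learning rate, and $\acc$ is the residual accumulated by the limiting flow. For normalized data, $\acc\le\clock$. Only the initial heads are assumed to be bounded, and $C$ does not depend on any dimension.

Second, if the limiting flow reaches a small enough risk on a finite data set, then the prefactor is at most $\exp((\log T)^{O(1)})$ (Theorem~\ref{thm:fit}). In that case the approximation outlasts every power of $\log\min\{N,1/\varepsilon\}$.

Third, the exponent $4$ in $\Lambda$ cannot be lowered, and the worst-case horizon is
\[
\bigl(\tfrac14+o(1)\bigr)\log\log\min\{N,1/\varepsilon\}
\]
(Theorem~\ref{thm:horizon}). In the example that attains it, a small group of heads has $W_VW_O$ of size nearly $e^{2t}$ and $W_K$ of size nearly $e^t$. A perturbation of $W_Q$ is then amplified at an instantaneous rate of nearly $e^{4t}$.

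\section{Notation and model}

\subsection{Basic notation}

The symbol $\norm\cdot$ denotes the Euclidean norm of a vector, the Frobenius norm of a parameter matrix, and the induced norm of a derivative. Operator norms of parameter matrices are written $\norm\cdot_\op$. We put $\inner f\rho=\int f\dd\rho$, and $\norm\cdot_p$ is the $L^p$ norm of a random variable.

We use an inequality of Pinelis \cite[Theorem 3.5]{Pinelis}. If $(Z^k)_{k\le m}$ is a martingale in a Euclidean space, with $Z^0=0$ and increments of norm at most $b$, then $\Prob(\max_k\norm{Z^k}\ge x)\le2e^{-x^2/(2mb^2)}$. Hence, with an absolute constant $C$,
\begin{equation}\label{eq:pinelis}
\bigl\lVert\max_{k\le m}\norm{Z^k}\bigr\rVert_p\le Cb\sqrt{pm},\qquad p\ge1.
\end{equation}

\begin{lemma}[Quadratic bootstrap]\label{lem:boot}
Let $\Gamma\ge1$, $x\ge0$ and $y_0=0$. If $0\le y_k\le\Gamma$ and $y_k\le\Gamma(x+y_{k-1}^2)$ for $1\le k\le m$, then $y_k\le4\Gamma^3x$ for all $k\le m$.
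\end{lemma}

\begin{proof}
If $4\Gamma^2x\le1$, induction gives $y_k\le2\Gamma x$. Otherwise $y_k\le\Gamma\le4\Gamma^3x$.
\end{proof}

\subsection{Single-head attention feature map}

The model is that of \cite{HY}. An input $X$ consists of tokens $x_1,\dots,x_L\in\R^{d_x}$ and carries one-hot labels $Y_l(X)\in\R^{d_v}$. A head $\omega$ consists of $W_Q,W_K,W_V\in\R^{d_x\times d_k}$ and $W_O\in\R^{d_k\times d_x}$. For $s\le l$, its scores, attention weights and output are
\[
\theta_{ls}=\frac{x_l^\top W_QW_K^\top x_s}{\sqrt{d_k}},\qquad
a_{ls}=\frac{e^{\theta_{ls}}}{\sum_{u\le l}e^{\theta_{lu}}},\qquad
\phi_l(X;\omega)=\sum_{s\le l}a_{ls}W_O^\top W_V^\top x_s .
\]
We measure a head by the two convex functions
\[
U(\omega)=\max\{1,\norm{W_V}_\op,\norm{W_O}_\op\},\qquad
R(\omega)=\max\{1,\norm{W_Q}_\op,\norm{W_K}_\op\}.
\]

\subsection{Cross-entropy risk and first variation}

The vocabulary matrix $\Wout\in\R^{d_x\times d_v}$ is fixed and has columns $w_1,\dots,w_{d_v}$. A law $\rho$ of heads produces the hidden vectors $h_l^\rho=\int\phi_l(X;\omega)\rho(\mathrm d\omega)$ and the logits $z_l^\rho=\Wout^\top h_l^\rho$. When the label is the $y$-th vocabulary item, the loss is
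\[
\ell(h)=\log\sum_{j}e^{\inner{w_j-w_y}{h}}.
\]
We write $\EX$ for the average $\E_X\frac1L\sum_l$ over data and positions, and we often omit $X$, $l$ and $y$. The risk, the residual and the first variation are
\[
\calE(\rho)=\EX\,\ell(h^\rho),\qquad
r^\rho=\nabla\ell(h^\rho)=\Wout\bigl(\softmax(z^\rho)-Y\bigr),\qquad
\Phi(\omega;\rho)=\EX\inner{r^\rho}{\phi(\omega)}.
\]

\section{Assumptions}

\begin{assumption}[Bounded data and initialization]\label{ass}
There are constants $M\ge1$ and $b_x,b_w\in(0,M]$ with the following properties. All tokens have norm at most $b_x$, and $\norm{w_j-w_{j'}}\le b_w$ for all $j,j'$. The learning-rate profile $2\zeta$ takes values in $[0,M]$ and is $M$-Lipschitz. The initial law $\rho_0$ is supported in $\{U\le M,\ R\le M\}$.
\end{assumption}

Until the end of Section~\ref{sec:dyn}, the letter $C$ denotes constants that depend only on $M$.

With $p=\softmax(\Wout^\top h)$, we have $\nabla\ell(h)=\sum_jp_j(w_j-w_y)$. The next two derivatives are centered moments of the columns under $p$. Therefore
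\begin{equation}\label{eq:loss}
\norm{\nabla\ell}\le b_w(1-p_y)\le b_w\min\{1,\ell\},\qquad
0\preceq\nabla^2\ell\preceq b_w^2I,\qquad \norm{\nabla^3\ell}\le b_w^3 .
\end{equation}

\begin{proposition}[Dimension-free bounds on attention features]\label{prop:feat}
We have $\norm{\nabla^m_\omega\phi_l}\le Cb_xU^2R^m$ for $0\le m\le3$. For $r\in\R^{d_x}$, the function $G=\inner r{\phi_l}$ satisfies
\begin{align}
\max\{\norm{\nabla_{W_V}G},\norm{\nabla_{W_O}G}\}&\le b_x\norm rU,\label{eq:VO}\\
|\inner{W_Q}{\nabla_{W_Q}G}|=|\inner{W_K}{\nabla_{W_K}G}|&\le2b_x\norm rU^2\log L.\label{eq:entropy}
\end{align}
\end{proposition}

\begin{proof}
Differentiate along a line in parameter space with a unit direction. Then $|\theta_{ls}'|\le CR$, $|\theta_{ls}''|\le C$ and $\theta_{ls}'''=0$. The identity $a_{ls}'=a_{ls}(\theta'_{ls}-\sum_ua_{lu}\theta'_{lu})$ gives $|a_{ls}^{(m)}|\le Ca_{ls}R^m$. The vectors $W_O^\top W_V^\top x_s$ and their derivatives have norm at most $Cb_xU^2$. Since the weights sum to one, the first claim follows from Leibniz's rule and polarization. Estimate \eqref{eq:VO} follows from $G=\bar x^\top W_VW_Or$, where $\bar x=\sum_sa_{ls}x_s$ has norm at most $b_x$.

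For \eqref{eq:entropy}, put $v_s=x_s^\top W_VW_Or$, so that $G=\sum_sa_{ls}v_s$. Scaling $W_Q$ or $W_K$ scales all scores by the same factor. Both inner products therefore equal
\[
\sum_sa_{ls}\theta_{ls}(v_s-G)=\sum_sa_{ls}(\log a_{ls})(v_s-G).
\]
It remains to use $|v_s-G|\le2b_x\norm rU^2$ and the entropy bound $\sum_sa_{ls}|\log a_{ls}|\le\log L$.
\end{proof}

\section{Mean-field training dynamics}\label{sec:dyn}

\subsection{Finite-head SGD}

Let $\omega_1^0,\dots,\omega_N^0$ be independent with law $\rho_0$, and let $X^1,X^2,\dots$ be independent data samples, independent of the heads. For $0<\varepsilon\le1$, put $t_k=k\varepsilon$, $\gamma_k=2\varepsilon\zeta(t_k)$ and $\widehat\rho_k=\frac1N\sum_i\delta_{\omega_i^k}$. The update is
\begin{equation}\label{eq:sgd}
\omega_i^{k+1}=\omega_i^k+\gamma_kG_i^k,\qquad
G_i^k=-\frac1L\sum_{l}\nabla_\omega\phi_l(X^{k+1};\omega_i^k)^\top r_l^{\widehat\rho_k}(X^{k+1}).
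\end{equation}
Given the past, $G_i^k$ has mean $-\nabla\Phi(\omega_i^k;\widehat\rho_k)$.

\subsection{Limiting PDE}

The limiting equation and its characteristics are
\begin{equation}\label{eq:pde}
\partial_t\rho_t=2\zeta(t)\nabla\cdot\bigl(\rho_t\nabla\Phi(\cdot;\rho_t)\bigr),\qquad
\dot{\bar\omega}(t)=-2\zeta(t)\nabla\Phi(\bar\omega(t);\rho_t),
\end{equation}
where $\rho_t$ is the law of $\bar\omega(t)$. For any path of residuals bounded by $b_w$, Proposition~\ref{prop:feat} gives $\dot U\le CU$ and $\dot R\le CU^2R$ along characteristics. On a bounded time interval, all Picard iterates thus stay in one compact set, on which the drift is Lipschitz in the head and in the law. The classical fixed-point argument \cite{Sznitman} then gives a unique global solution. The chain rule gives
\begin{equation}\label{eq:diss}
\frac{\mathrm d}{\mathrm dt}\calE(\rho_t)=-2\zeta(t)\int\norm{\nabla\Phi(\cdot;\rho_t)}^2\dd\rho_t .
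\end{equation}

Define the rescaled time and the accumulated residual by
\[
\clock(t)=\int_0^t2\zeta(u)\dd u,\qquad
\acc(t)=b_x\int_0^t2\zeta(u)\,\EX\norm{r^{\rho_u}}\dd u.
\]
By \eqref{eq:loss},
\begin{equation}\label{eq:acc}
\acc(t)\le b_xb_w\int_0^t2\zeta(u)\min\{1,\calE(\rho_u)\}\dd u\le b_xb_w\,\clock(t).
\end{equation}
For a given $T>0$, we abbreviate $\acc=\acc(T)$ and $\clock=\clock(T)$, and we set
\begin{equation}\label{eq:Lambda}
\Lambda=\min\bigl\{(d_k+\log L)e^{4\acc},\ (1+\clock)^2e^{8\acc}\bigr\}.
\end{equation}

\begin{proposition}[Growth of the limiting heads]\label{prop:growth}
Every characteristic that starts in the support of $\rho_0$ satisfies
\[
U(\bar\omega(t))\le Me^{\acc(t)},\qquad R(\bar\omega(t))^2\le C\Lambda e^{-2\acc},\qquad 0\le t\le T.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:VO}, $\dot U\le\dot\acc(t)U$ almost everywhere, which proves the first bound. By \eqref{eq:entropy},
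\[
\frac{\mathrm d}{\mathrm dt}\norm{W_Q}^2\le4M^2\dot\acc(t)e^{2\acc(t)}\log L ,
\]
and $\norm{W_Q(0)}^2\le d_kM^2$. The same holds for $W_K$. Hence $R^2\le C(d_k+\log L)e^{2\acc}$.

For the second entry in \eqref{eq:Lambda}, attach to each characteristic its dissipation
\[
I=\int_0^T2\zeta(t)\norm{\nabla\Phi(\bar\omega(t);\rho_t)}^2\dd t .
\]
The characteristic has length at most $\sqrt{\clock I}$, so $R\le M+\sqrt{\clock I}$ along it. The loss is $b_w$-Lipschitz and $\norm{h^{\rho_t}}\le Ce^{2\acc}$. Thus \eqref{eq:diss} gives $\E I=\calE(\rho_0)-\calE(\rho_T)\le Ce^{2\acc}$, where $\E$ averages over the initial point. Consequently
\[
V:=\int_0^T\sup_{X,l}\norm{\partial_th_l^{\rho_t}}\dd t
\le Ce^{2\acc}\,\E\bigl[(M+\sqrt{\clock I})\sqrt{\clock I}\bigr]\le C(1+\clock)e^{4\acc}.
\]
This averaged estimate now controls each individual head. The chain rule yields
\[
I=\Phi(\bar\omega(0);\rho_0)-\Phi(\bar\omega(T);\rho_T)
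+\int_0^T\EX\inner{\partial_tr^{\rho_t}}{\phi(\bar\omega(t))}\dd t\le Ce^{2\acc}(1+V).
\]
Therefore $R^2\le C(1+\clock I)\le C(1+\clock)^2e^{6\acc}$.
\end{proof}

\subsection{Propagation-of-chaos estimate}

Let $\bar\omega_i$ be the characteristic that starts at $\omega_i^0$. These $N$ paths are independent.

\begin{theorem}[Mean-field approximation of SGD without confinement]\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $C_0$, depending only on $M$, with the following property. Let $T>0$ and $z\ge0$, let $f$ be $1$-Lipschitz, and suppose that
\[
\Err:=(2+T)^{C_0}e^{C_0\Lambda}(1+z)\bigl(N^{-1/2}+\sqrt\varepsilon\bigr)\le1 .
\]
Then, with probability at least $1-e^{-z^2}$,
\begin{align}
\Bigl(\frac1N\sum_{i=1}^N\max_{k\le T/\varepsilon}\norm{\omega_i^k-\bar\omega_i(t_k)}^4\Bigr)^{1/4}&\le\Err,\label{eq:m1}\\
\max_{k\le T/\varepsilon}|\calE(\widehat\rho_k)-\calE(\rho_{t_k})|&\le\Err,\label{eq:m2}\\
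\max_{k\le T/\varepsilon}|\inner f{\widehat\rho_k-\rho_{t_k}}-\inner f{\widehat\rho_0-\rho_0}|&\le\Err.\label{eq:m3}
\end{align}
\end{theorem}

\begin{remark}[Comparison with the estimate of Huan and Yuan]
The condition $\Err\le1$ costs nothing at fixed $T$. Indeed, Step 1 below, used with the deterministic bound $\widehat\acc_k\le M^3T$, shows that the three left-hand sides never exceed a constant $C(T,M)$. So the bound
\[
C(T,M)(1+z)(N^{-1/2}+\sqrt\varepsilon)
\]
holds for all $N$, $\varepsilon\le1$ and $z$. By Hoeffding's inequality, the initial term in \eqref{eq:m3} is at most $(1+z)N^{-1/2}$ times the oscillation of $f$ on the support of $\rho_0$, with probability at least $1-e^{-z^2}$. This recovers \eqref{eq:HY} without the terms in $d_\omega$, $L$, $\log N$ and $\log(T/\varepsilon)$.

If one assumes, as in \cite{HY}, that all heads of both systems stay in $\{U,R\le M\}$, then the same proof applies with $\Lambda=1+\acc$.
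\end{remark}

\begin{remark}[Optimality of the rate]
Take $L=d_x=d_k=1$, $\Wout=(1,0)$ and $2\zeta=1$. Let the token be a fair sign and let the label be the first item. If $W_V=1$ and $W_O$ is uniform on $\{0,1\}$, the initial risk fluctuates on the scale $N^{-1/2}$ by the central limit theorem.

If instead $W_V=1$ and $W_O=0$, the solution of \eqref{eq:pde} is constant. Suppose that $|W_O^k|\le c\sqrt\varepsilon$ for all $k\le1/\varepsilon$, where $c\le1$. Then \eqref{eq:sgd} gives $|W_V^k-1|\le c\sqrt\varepsilon$, and in turn $|\sqrt\varepsilon\sum_{k\le1/\varepsilon}X^k|\le Cc$. This has limiting probability $O(c)$, so the term $\sqrt\varepsilon$ is also needed.
\end{remark}

\begin{remark}[Relation to earlier methods]
The coupling is the classical one \cite{Sznitman,MMN,HY}. The splitting of the linearized drift into a positive semidefinite interaction and a term weighted by the residual is used for shallow networks in \cite{GB,WY}. Here it is combined with Proposition~\ref{prop:growth}. The argument is arranged so that the much larger a priori radius of the SGD heads enters only polynomially, and so that no union bound over heads or times is taken.
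\end{remark}

\begin{proof}
The letter $\Gamma$ denotes quantities of the form $(2+T)^Ce^{C\Lambda}$, with $C$ changing from line to line. We choose $C_0$ last. Since $\Err\le1$, we may assume that $\Gamma\varepsilon\le1$ for each of the finitely many $\Gamma$ below. Put $k_T=\lfloor T/\varepsilon\rfloor$ and $e_i^k=\omega_i^k-\bar\omega_i(t_k)$.

\medskip\noindent\emph{Step 1: a priori bounds.}
By Propositions~\ref{prop:feat} and~\ref{prop:growth}, the maps $\bar\omega_i(t)$, $\phi(\bar\omega_i(t))$ and $h^{\rho_t}$ are $\Gamma$-Lipschitz on $[0,T]$. Hence so are $r^{\rho_t}$, $\dot\acc(t)$ and $\dot{\bar\omega}_i(t)$. Define
\[
\widehat\acc_k=b_x\sum_{j<k}\frac{\gamma_j}L\sum_l\norm{r_l^{\widehat\rho_j}(X^{j+1})},\qquad
\tau=k_T\wedge\inf\{k:\widehat\acc_k>\acc+1\}.
\]
Then $\tau$ is a stopping time and $\widehat\acc_\tau\le\acc+C$. With $\Delta_k=\widehat\acc_{k+1}-\widehat\acc_k$, Proposition~\ref{prop:feat} gives
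\[
U(\omega_i^{k+1})\le(1+\Delta_k)U(\omega_i^k),\qquad
R(\omega_i^{k+1})\le\bigl(1+CU(\omega_i^k)^2\Delta_k\bigr)R(\omega_i^k).
\]
For $k\le\tau$ we obtain $U(\omega_i^k)\le Ce^\acc$ and $R(\omega_i^k)\le\exp(Ce^{3\acc})\le\Gamma$. Summing the increments gives $\norm{e_i^k}\le\Gamma$. By convexity of $U$ and $R$, the first three derivatives of $\phi$ are bounded by $\Gamma$ on the segment from $\omega_i^k$ to $\bar\omega_i(t_k)$.

\medskip\noindent\emph{Step 2: the random errors.}
For $1\le i\le N$, define the martingales
\[
Z_i^k=\sum_{j<k\wedge\tau}\gamma_j\bigl(G_i^j+\nabla\Phi(\omega_i^j;\widehat\rho_j)\bigr).
\]
Let $Z_0^k$ be the martingale part of $\widehat\acc_{k\wedge\tau}$, and put $Z_i^*=\max_k\norm{Z_i^k}$. All increments are bounded by $\Gamma\varepsilon$, so \eqref{eq:pinelis} gives $\norm{Z_i^*}_p\le\Gamma\sqrt{p\varepsilon}$ for $0\le i\le N$.

Next let $m(t)=\frac1N\sum_i\phi(\bar\omega_i(t))-h^{\rho_t}$, and let
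\[
S=\sup_{t\le T}\EX\norm{m(t)}\le\EX\norm{m(0)}+\int_0^T\EX\norm{\dot m(t)}\dd t .
\]
For fixed $t$, $X$ and $l$, both $m(0)$ and $\dot m(t)$ are averages of $N$ independent centered vectors of norm at most $\Gamma$. Minkowski's inequality and \eqref{eq:pinelis} give $\norm S_p\le\Gamma\sqrt{p/N}$. The same argument, applied to the almost-everywhere derivative of $t\mapsto f(\bar\omega_i(t))$, gives this bound for
\[
S_f=\sup_{t\le T}\Bigl|\frac1N\sum_i\bigl(f(\bar\omega_i(t))-f(\omega_i^0)\bigr)-\inner f{\rho_t-\rho_0}\Bigr|.
\]
Set
\[
\Xi=\varepsilon+S+S_f+Z_0^*+\Bigl(\frac1N\sum_{i=1}^N(Z_i^*)^4\Bigr)^{1/4}.
\]
For $p\ge4$, Jensen's inequality yields $\norm\Xi_p\le\Gamma\sqrt p\,(N^{-1/2}+\sqrt\varepsilon)$. Markov's inequality with $p=4+z^2$ shows that, with probability at least $1-e^{-z^2}$,
\begin{equation}\label{eq:Xi}
\Xi\le\Gamma(1+z)(N^{-1/2}+\sqrt\varepsilon).
\end{equation}

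\medskip\noindent\emph{Step 3: linearization.}
Give $(\R^{d_\omega})^N$ the Hilbert norm $\norm v_{(N)}^2=\frac1N\sum_i\norm{v_i}^2$. Define
\[
J_kv=\frac1N\sum_i\nabla\phi(\bar\omega_i(t_k))v_i,\qquad
P_k=\EX\bigl[J_k^*\nabla^2\ell(h^{\rho_{t_k}})J_k\bigr],\qquad
D_i^k=\nabla^2\Phi(\bar\omega_i(t_k);\rho_{t_k}).
\]
The operator $P_k$ is self-adjoint and positive semidefinite, and $\norm{(P_kv)_i}\le\Gamma\norm v_{(N)}$. Since $\Gamma\varepsilon\le1$, the operator $I-\gamma_kP_k$ has norm at most one. Propositions~\ref{prop:feat} and~\ref{prop:growth} give
\[
\gamma_k\norm{D_i^k}\le C\varepsilon\,\dot\acc(t_k)e^{2\acc(t_k)}\Lambda e^{-2\acc}.
\]
The function $\dot\acc(t)e^{2\acc(t)}$ is $\Gamma$-Lipschitz. Comparing its Riemann sum with its integral, we find
\begin{equation}\label{eq:sumD}
\sum_{k<k_T}\gamma_k\max_i\norm{D_i^k}\le C\Lambda+\Gamma\varepsilon\le C\Lambda .
\end{equation}

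For $k\le\tau$, Taylor's formula, Step 1 and \eqref{eq:loss} give
\begin{align}
h^{\widehat\rho_k}-h^{\rho_{t_k}}&=J_ke^k+m(t_k)+O\bigl(\Gamma\norm{e^k}_{(N)}^2\bigr),\label{eq:h}\\
r^{\widehat\rho_k}-r^{\rho_{t_k}}&=\nabla^2\ell(h^{\rho_{t_k}})J_ke^k+O\bigl(C\norm{m(t_k)}+\Gamma\norm{e^k}_{(N)}^2\bigr).\notag
\end{align}
We insert the second expansion in
\[
\nabla\Phi(\omega_i^k;\widehat\rho_k)=\nabla\Phi(\omega_i^k;\rho_{t_k})
+\EX\,\nabla\phi(\omega_i^k)^\top(r^{\widehat\rho_k}-r^{\rho_{t_k}})
\]
and expand around $\bar\omega_i(t_k)$. The one-step Euler error of a characteristic is at most $\Gamma\varepsilon^2$. Hence, for $k<\tau$,
\begin{equation}\label{eq:rec}
e_i^{k+1}=e_i^k-\gamma_k\bigl(D_i^ke_i^k+(P_ke^k)_i\bigr)+Z_i^{k+1}-Z_i^k+\varepsilon\varrho_i^k,
\end{equation}
where $\norm{\varrho_i^k}\le\Gamma\bigl(\varepsilon+S+\norm{e_i^k}^2+\norm{e^k}_{(N)}^2\bigr)$.

\medskip\noindent\emph{Step 4: two bootstraps.}
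For $k\le\tau$, put
\[
y_{i,k}=\max_{j\le k}\norm{e_i^j},\qquad
\bar y_k=\Bigl(\frac1N\sum_iy_{i,k}^4\Bigr)^{1/4},\qquad
E_k=\max_{j\le k}\norm{e^j}_{(N)} .
\]
All three are at most $\Gamma$, and $E_k\le\bar y_k$. Let $D^k$ be the block-diagonal operator with blocks $D_i^k$. By \eqref{eq:rec}, the vector $\tilde e^k=e^k-(Z_i^k)_{i=1}^N$ satisfies
\[
\tilde e^{k+1}=\bigl(I-\gamma_k(D^k+P_k)\bigr)\tilde e^k-\gamma_k(D^k+P_k)(Z_i^k)_{i=1}^N+\varepsilon\varrho^k .
\]
By \eqref{eq:sumD}, every product of consecutive operators $I-\gamma_k(D^k+P_k)$ has norm at most $e^{C\Lambda}$. Variation of constants therefore gives
\begin{equation}\label{eq:E}
E_k\le\Gamma(\Xi+\bar y_{k-1}^2).
\end{equation}

Now apply variation of constants to the single component $\tilde e_i$, using the factors $I-\gamma_jD_i^j$ and treating $(P_je^j)_i$ as a forcing term. Since $E_k^2\le\Gamma E_k$, we get
\[
y_{i,j}\le\Gamma\bigl(\Xi+Z_i^*+E_k+y_{i,j-1}^2\bigr),\qquad 1\le j\le k .
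\]
Lemma~\ref{lem:boot} gives $y_{i,k}\le\Gamma(\Xi+Z_i^*+E_k)$ for every $i$. We average the fourth powers and use \eqref{eq:E} to obtain $\bar y_k\le\Gamma(\Xi+\bar y_{k-1}^2)$. A second application of the lemma gives
\begin{equation}\label{eq:path}
\bar y_\tau\le\Gamma\Xi .
\end{equation}

\medskip\noindent\emph{Step 5: removal of the stopping time.}
By \eqref{eq:h} and \eqref{eq:path}, we have $\EX\norm{h^{\widehat\rho_k}-h^{\rho_{t_k}}}\le\Gamma\Xi$ for $k\le\tau$. Hence
\[
\widehat\acc_\tau\le Z_0^*+b_x\sum_{k<\tau}\gamma_k\EX\norm{r^{\widehat\rho_k}}
\le\varepsilon\sum_{k<\tau}\dot\acc(t_k)+\Gamma\Xi\le\acc+\Gamma\Xi .
\]
Choose $C_0$ so large that $\Gamma\Xi\le\Err\le1$ on the event \eqref{eq:Xi}. On that event $\tau=k_T$, and \eqref{eq:path} proves \eqref{eq:m1}. The bound on the hidden vectors and the Lipschitz continuity of $\ell$ prove \eqref{eq:m2}. Finally, the left-hand side of \eqref{eq:m3} is at most $\bar y_{k_T}+S_f\le\Gamma\Xi$.
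\end{proof}

\section{Long-time approximation after the data are fitted}

The constant in Theorem~\ref{thm:main} improves when the limiting risk decays. On a finite data set, one sufficiently small value of that risk is enough.

\begin{theorem}[Quasi-polynomial dependence on time]\label{thm:fit}
Let Assumption~\ref{ass} hold with $2\zeta=1$. Suppose that the data law has finitely many atoms, and let $\alpha$ be the smallest of their probabilities divided by $L$. If $\calE(\rho_{t_0})\le e^{-3}\alpha$ for some $t_0$, then there is a constant $C_1$, depending on the model but not on $N$, $\varepsilon$ or $T$, such that
\[
(2+T)^{C_0}e^{C_0\Lambda}\le\exp\bigl((\log(3+T))^{C_1}\bigr)\qquad\text{for all }T>0 .
\]
In particular, put $n=\min\{N,1/\varepsilon\}$. For fixed $z$, the estimates \eqref{eq:m1}--\eqref{eq:m3} hold with $\Err=n^{-1/2+o(1)}$ up to time $\exp((\log n)^{1/(2C_1)})$.
\end{theorem}

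\begin{remark}[Relation to margin estimates]
The decay of the risk is obtained by the normalized-margin argument of Lyu and Li \cite{LL}. It needs only the homogeneity of $\phi$ in $(W_V,W_O)$. The risk tends to zero, so the logits are unbounded and no compact set contains the whole flow.
\end{remark}

\begin{proof}
In this proof, constants may depend on the model. For $t\ge t_0$, put $x=\calE(\rho_t)/\alpha\le e^{-3}$ and $u=\log(1/x)-1\ge2$. At each data point and position we have $\ell\le x$, so
\[
z_y-z_j\ge-\log(e^\ell-1)\ge\log(1/x)-x\qquad\text{for }j\ne y.
\]
Also $1-p_y=1-e^{-\ell}\ge\ell(1-x/2)$. It follows that
\[
H:=-\int\Phi(\cdot;\rho_t)\dd\rho_t=\EX\sum_{j\ne y}p_j(z_y-z_j)\ge u\,\calE(\rho_t).
\]
Let $\mu=\int(\norm{W_V}^2+\norm{W_O}^2)\dd\rho_t$. Since $\Phi$ is linear in each of $W_V$ and $W_O$, we have $\dot\mu=4H$. The Cauchy--Schwarz inequality and \eqref{eq:diss} give $4H^2\le-\mu\,\frac{\mathrm d}{\mathrm dt}\calE(\rho_t)$. Thus
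\[
\dot u\ge\frac{4H^2}{\mu\,\calE(\rho_t)}\ge\frac{u\dot\mu}\mu ,
\]
and $u/\mu$ is nondecreasing. The first inequality then gives $\dot u\ge4\calE(\rho_t)u^2/\mu\ge cue^{-u}$, that is, $\frac{\mathrm d}{\mathrm dt}e^u\ge cu$. Integrating once gives $u\ge\log t-C$, and integrating again gives $e^u\ge ct\log t$ for large $t$. So $\calE(\rho_t)\le C/(t\log t)$ for large $t$. By \eqref{eq:acc}, $\acc(T)\le C+C\log\log(3+T)$, and the claim follows from \eqref{eq:Lambda}.
\end{proof}

\section{Instability and the worst-case time horizon}

Throughout this section $2\zeta=1$, $b_x=b_w=1$ and $M=2$. In particular $\acc(T)\le\clock(T)=T$.

\subsection{A doubly exponential instability}

Fix $0<\delta\le1/100$, and take $d_x=L=4$ and $d_k=1$. Let $\be_1,\dots,\be_4$ be the standard basis of $\R^4$. The first column of $\Wout$ is $\be_4$ and all other columns vanish. Every label is the first vocabulary item. The logit vector then has the form $(z,0,\dots,0)$, and
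\[
\ell=\log\bigl(1+(d_v-1)e^{-z}\bigr),\qquad r=-\pi(z)\be_4,\qquad
\pi(z)=\frac{d_v-1}{d_v-1+e^z}.
\]

For $0\le\eta\le1/100$, define a data law $\mathcal D_\eta$ as follows. With probability $1-3\delta$, the input is $(\be_4,\be_4,\be_4,\be_4)$. Otherwise it is
\begin{equation}\label{eq:special}
(-\sigma\xi,\ \sigma\be_3,\ -\be_4,\ \sigma\xi),
\end{equation}
where $\sigma$ is an independent fair sign. The cases $\xi=\pm\be_2$ have total probabilities $\delta(1\pm\eta)$. With the remaining probability $\delta$ we take $\xi=\vartheta\be_1$, where $\Prob(\vartheta\le x)=x^\delta$ for $0\le x\le1$.

Let $\mathcal S$ be the subspace of heads of the form
\[
W_Q=q_1\be_1+q_2\be_2,\qquad W_K=\kappa\be_3,\qquad W_V=W_O^\top=v\be_4 .
\]
In the coordinates $(q_1,q_2,\kappa,v)$, the \emph{main head} is $\omega_*=(1,0,1,1)$ and the \emph{auxiliary head} is $\omega_*'=(1,-1,1,1)$. For a mass $p$ to be chosen, put
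\[
\rho_0^\eta=p\,\delta_{\omega_*}+\eta\,\delta_{\omega_*'}+(1-p-\eta)\,\delta_0 .
\]
We call $(\mathcal D_0,\rho_0^0)$ the \emph{reference model}. We call $(\mathcal D_\eta,\rho_0^0)$ and $(\mathcal D_0,\rho_0^\eta)$ the \emph{perturbed models}.

\begin{proposition}[Sensitivity of the limiting risk]\label{prop:sens}
There are $d_v$ and $C_\delta$, depending only on $\delta$, with the following property. For every sufficiently small $\eta>0$, there are a mass $p$ and a time
\[
T\le\frac{1+\delta}{4(1-5\delta)}\log\log\frac1\eta+C_\delta
\]
such that, for $t\in[T,T+1]$, the limiting risk is at least $\log d_v-\frac1{10}$ in the reference model and at most $\log d_v-\frac9{10}$ in both perturbed models.
\end{proposition}

\begin{remark}[Roles of the three kinds of input]
The constant input makes $v$ grow at nearly the largest possible rate. The inputs with $\xi=\vartheta\be_1$ occur at all small scales, so the softmax never saturates on all of them, and $\kappa$ grows almost as fast as $v$. The inputs with $\xi=\pm\be_2$ make $q_2=0$ unstable at a rate proportional to $v^2\kappa^2$.
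\end{remark}

\begin{proof}
\emph{Step 1: reduction to $\mathcal S$.}
Put $B=v^2$, $A_j=q_j\kappa$ and $g(x)=-1/(3+e^x)$. On the constant input, a head in $\mathcal S$ contributes the logit $B$ at each position. On the input \eqref{eq:special}, it contributes
\[
0,\qquad0,\qquad-B/3,\qquad Bg(\xi_1A_1+\xi_2A_2)
\]
at the four positions. Neither these logits nor the attention weights depend on $\sigma$.

We check that the drift is tangent to $\mathcal S$ whenever $\rho$ is supported in $\mathcal S$. The gradient in $W_O$ is a multiple of $\be_4^\top$. At position $l$, the gradients in $W_V$, $W_Q$ and $W_K$ are multiples, with factors independent of $\sigma$, of
\[
\sum_sa_{ls}x_s,\qquad
x_l\operatorname{Cov}(x_s^\top W_K,\,x_s^\top W_V),\qquad
(x_l^\top W_Q)\operatorname{Cov}(x_s,\,x_s^\top W_V).
\]
Here the covariances are over $s$, with weights $a_{ls}$. The part of the first vector orthogonal to $\be_4$ is odd in $\sigma$ and averages to zero. Both covariances vanish on the constant input and at positions $1$ and $2$ of \eqref{eq:special}. At position $3$, the second vector is odd in $\sigma$ and the third is zero. At position $4$, the second vector is parallel to $\xi$. In the third, tokens $1$ and $4$ cancel, because they are opposite and have equal weights and values. Its $\be_4$ component is odd in $\sigma$, so only a multiple of $\be_3$ survives the average. Finally, the $\be_4$ entries of $W_V$ and $W_O$ enter only through their product, so they stay equal.

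By uniqueness, all three flows stay in $\mathcal S$. The zero head does not move, and the other heads obey
\begin{equation}\label{eq:ode}
\dot B=2BF,\qquad\dot q_j=B\kappa\,\partial_jF,\qquad\dot\kappa=B(q_1\partial_1F+q_2\partial_2F).
\end{equation}
Here $F=F_t(A_1,A_2)$ is given by
\[
F=(1-3\delta)\pi(\beta)+\frac\delta4\Bigl[-\pi(-\beta/3)
+\E_\vartheta\bigl[\pi(z_\vartheta)g(\vartheta A_1)\bigr]+c_+g(A_2)+c_-g(-A_2)\Bigr],
\]
with the time-dependent coefficients
\[
\beta=\int B\dd\rho_t,\quad z_\vartheta=\int Bg(\vartheta A_1)\dd\rho_t,\quad
z_\pm=\int Bg(\pm A_2)\dd\rho_t,\quad c_\pm=(1\pm\eta')\pi(z_\pm).
\]
We have $\eta'=\eta$ if the data law is $\mathcal D_\eta$, and $\eta'=0$ otherwise. All logits are bounded in absolute value by $\beta$.

\medskip\noindent\emph{Step 2: choice of constants.}
The function $g$ increases from $-1/3$ to $0$, and
\[
g(x)+g(-x)=-\frac{3+\cosh x}{5+3\cosh x}
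\]
is strictly increasing in $|x|$. Define
\[
\chi=\tfrac14\bigl(g(1)+g(-1)+\tfrac12\bigr)\in(0,1),\qquad
\nu=\frac{\chi\delta^2}8,\qquad F_0=1-3\delta-\frac{3\delta}8 .
\]
Choose $d_v$ so large that $1-\pi\le\nu$ on $[-1,1]$. In the rest of the proof, $c$ and $C$ are positive constants that depend only on $\delta$, and not on $p$ or $\eta$.

Steps 3 and 4 concern a perturbed model, on an initial time interval on which $\beta\le1$. On that interval $F\ge(1-3\delta)(1-\nu)-\delta/2\ge1-4\delta$. Hence both nonzero heads satisfy
\begin{equation}\label{eq:B}
B(t)\ge e^{2(1-4\delta)t}.
\end{equation}

\medskip\noindent\emph{Step 3: the direction of motion.}
Since $g'>0$, we have $\partial_1F>0$. Moreover,
\begin{equation}\label{eq:d2F}
\partial_2F=\frac\delta4c_-g'(-A_2)\bigl(e^{\lambda(A_2)+\log(c_+/c_-)}-1\bigr),
\qquad\lambda(x)=\log\frac{g'(x)}{g'(-x)} .
\end{equation}
The function $\lambda$ is odd and $\lambda'(x)=8/(5+3\cosh x)$. Thus $\lambda(x)\ge\frac12\min\{x,1\}$ for $x\ge0$. Since $(\log\pi)'=-(1-\pi)$, the mean value theorem gives
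\begin{equation}\label{eq:ratio}
\log\frac{c_+}{c_-}=\log\frac{1+\eta'}{1-\eta'}-\nu_t\int B\bigl(g(A_2)-g(-A_2)\bigr)\dd\rho_t
\end{equation}
for some $\nu_t\in[c,\nu]$. In particular $|\log(c_+/c_-)|\le1/4$, and so $\partial_2F<0$ wherever $A_2\le-1$. By \eqref{eq:ode}, the auxiliary head has increasing $q_1$ and $\kappa$ and decreasing $q_2$. It therefore keeps $A_2\le-1$.

One of two terms now contributes at least $c\eta$ to \eqref{eq:ratio}. If the data are perturbed, it is the first term. If the initial law is perturbed, it is the contribution of the auxiliary head, by \eqref{eq:B}.

From now on, the variables refer to the main head. We have $pB\le1$, and $0\le g(x)-g(-x)\le\min\{x,1\}$ for $x\ge0$. As long as $A_2\ge0$, it follows that
\[
\lambda(A_2)+\log\frac{c_+}{c_-}\ge\Bigl(\frac12-\nu\Bigr)\min\{A_2,1\}+c\eta>0 .
\]
Hence $q_1$, $q_2$ and $\kappa$ all increase, and $A_2$ stays nonnegative and increases. By \eqref{eq:ode} and \eqref{eq:d2F},
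\begin{equation}\label{eq:A2}
\dot A_2\ge B\kappa^2\partial_2F\ge cB\kappa^2(A_2+\eta)\qquad\text{as long as }A_2\le1 .
\end{equation}

\medskip\noindent\emph{Step 4: growth of the key.}
The system \eqref{eq:ode} preserves the relation $\kappa^2=q_1^2+q_2^2$. Hence $1\le\kappa\le A_1\le\kappa^2$. We have
\[
A_1\partial_1F\ge c\,\E_\vartheta\bigl[\vartheta A_1g'(\vartheta A_1)\bigr]
\ge c\,\Prob\bigl(\tfrac12\le\vartheta A_1\le1\bigr)\ge cA_1^{-\delta}.
\]
Therefore $\frac{\mathrm d}{\mathrm dt}\kappa^2\ge2BA_1\partial_1F\ge cB\kappa^{-2\delta}$. Integrating with \eqref{eq:B} gives $\kappa^{2+2\delta}\ge ce^{2(1-4\delta)t}$. Since $(1-4\delta)/(1+\delta)\ge1-5\delta$, we obtain
\begin{equation}\label{eq:kappa}
A_1\ge\kappa\ge ce^{(1-5\delta)t},\qquad B\kappa^2\ge ce^{4(1-5\delta)t}.
\end{equation}
By \eqref{eq:A2}, $A_2\ge1$ at all times in the interval that are at least
\[
t_1=\frac{\log\log(1/\eta)}{4(1-5\delta)}+C .
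\]

\medskip\noindent\emph{Step 5: separation of the risks.}
Set $T=(1+\delta)t_1$ and $p=e^{-2(F_0+2\nu)T}$.

In the reference model, $q_2=0$ implies $c_+=c_-$ and $\partial_2F=0$, so $q_2$ vanishes identically. As long as $\beta\le1$, the main head then has $F\le F_0+\nu\le1$. For small $\eta$, this gives $\beta\le e^{2-2\nu T}\le1/10$ on $[0,T+1]$. The loss is $1$-Lipschitz in the logit and equals $\log d_v$ at zero. The claimed lower bound on the risk follows.

In a perturbed model, suppose that $\beta<1$ throughout $[0,T]$. We have $\E_\vartheta|g(\vartheta A_1)|\le\E_\vartheta e^{-\vartheta A_1}\le A_1^{-\delta}$. Because $g$ is negative and increasing and $A_2\ge0$, we also have
\[
c_+g(A_2)+c_-g(-A_2)\ge g(A_2)+g(-A_2).
\]
The main head therefore satisfies
\[
F\ge F_0-\nu-A_1^{-\delta}+\chi\delta\,\mathbf 1_{\{t\ge t_1\}} .
\]
By \eqref{eq:kappa}, $\int_0^TA_1^{-\delta}\dd t\le C$. Also $T-t_1\ge\delta T/2$. Thus
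\[
\log B(T)\ge2(F_0-\nu)T+\chi\delta^2T-C=2(F_0+3\nu)T-C .
\]
This gives $\beta(T)\ge pB(T)\ge e^{2\nu T-C}>1$ for small $\eta$, a contradiction.

So $\beta=1$ at some time in $[0,T]$. At that time the constant input has logit $1$ and all other logits lie in $[-1,1]$. The risk is then at most
\[
\log d_v-(1-3\delta)(1-\nu)+3\delta\le\log d_v-\tfrac9{10}.
\]
By \eqref{eq:diss}, it stays below this level afterwards.
\end{proof}

\subsection{The time horizon}

For $4\le m\le\infty$, let $\mathcal C_m$ be the class of all models with $d_k,L\le m$ that satisfy Assumption~\ref{ass} in the normalization of this section. The dimensions $d_x$ and $d_v$ are arbitrary. Let $T_m(N,\varepsilon)$ be the supremum of the times $T\ge0$ such that every model in $\mathcal C_m$ satisfies
\[
\Prob\Bigl(\max_{k\le T/\varepsilon}|\calE(\widehat\rho_k)-\calE(\rho_{t_k})|>\tfrac13\Bigr)\le\tfrac13 .
\]

\begin{theorem}[Sharp worst-case horizon]\label{thm:horizon}
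Let $n=\min\{N,1/\varepsilon\}\to\infty$, with no further relation between $N$ and $\varepsilon$. For each fixed $4\le m<\infty$,
\[
T_m(N,\varepsilon)=\bigl(\tfrac14+o(1)\bigr)\log\log n .
\]
Without any restriction on the dimensions,
\[
\bigl(\tfrac18-o(1)\bigr)\log\log n\le T_\infty(N,\varepsilon)\le\bigl(\tfrac14+o(1)\bigr)\log\log n .
\]
In particular, Theorem~\ref{thm:main} is false if $e^{4\acc}$ in \eqref{eq:Lambda} is replaced by $e^{c\acc}$ with any $c<4$.
\end{theorem}

\begin{remark}[Comparison with bounded features]
For bounded features with bounded derivatives, Gronwall's inequality gives a horizon of order at least $\log n$, as in \cite{MMN}. The same is true under a confinement assumption that is uniform in time. The worst-case horizon of attention is exponentially shorter. The upper bound on $T_m$ uses Le Cam's two-point method \cite{Tsybakov}.
\end{remark}

\begin{proof}
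For finite $m$, take $T=\frac14\log\log n-C_m$ with $C_m$ large. Then $e^{C_0\Lambda}\le n^{1/4}$, and Theorem~\ref{thm:main} with $z=2$ gives $\Err\to0$. For $m=\infty$, use $\Lambda\le(1+T)^2e^{8T}$ with $T=c\log\log n$ and any $c<1/8$. This proves the lower bounds.

For the upper bounds, fix $\delta$ and apply Proposition~\ref{prop:sens} with $\eta=n^{-2}$. Put $k=\lceil T/\varepsilon\rceil$, so that $t_k\in[T,T+1]$. We compare the reference model with one perturbed model.

If $n=N$, we perturb the initial law. The two families of $N$ initial heads can be coupled to agree except with probability $N\eta=o(1)$. Otherwise $n=1/\varepsilon$, and we perturb the data law. The first $k$ samples can be coupled to agree except with probability $k\eta=o(1)$. In both cases, the two SGD runs coincide up to step $k$ with probability $1-o(1)$.

By \eqref{eq:VO}, the logits of either run at step $k$ are at most $4e^{2(T+1)}$ in absolute value. When the runs coincide, their risks under the two data laws therefore differ by $O(\eta e^{2T})=o(1)$. The two limiting risks at time $t_k$ differ by at least $4/5$. Thus, with probability $1-o(1)$, at least one of the runs has an error above $1/3$. For one of the two models, this error has probability at least $1/2-o(1)$.

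Both models belong to $\mathcal C_4$. Hence $T_m(N,\varepsilon)\le T+1$ for large $n$, and
\[
\limsup_{n\to\infty}\frac{T_m(N,\varepsilon)}{\log\log n}\le\frac{1+\delta}{4(1-5\delta)} .
\]
Letting $\delta\downarrow0$ proves the upper bounds. An estimate with $e^{c\acc}$ and $0<c<4$ would give $T_4\ge(1/c-o(1))\log\log n$ by the first paragraph, which is impossible.
\end{proof}

\section{Discussion of the range of validity}

\paragraph{Fixed training time.}
Accuracy $\delta$ in the risk is guaranteed by $O(\delta^{-2})$ heads and a step size of order $\delta^2$. Under Assumption~\ref{ass}, neither requirement depends on the token dimension, the head dimension, the vocabulary size or the sequence length.

\paragraph{Growing training time.}
A guarantee up to time $T$ for the whole class $\mathcal C_m$, with $m$ finite, needs both $N$ and $1/\varepsilon$ to be at least $\exp(e^{(4-o(1))T})$, and $\exp(C_me^{4T})$ suffices. For a model that satisfies the hypotheses of Theorem~\ref{thm:fit}, $\exp((\log T)^{O(1)})$ suffices.

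\paragraph{Limitations.}
Theorem~\ref{thm:horizon} concerns bounds that are uniform over a class of models. Its examples depend on $n$, and it does not assert that one fixed model breaks down at this time for every $n$. We have not determined the leading constant of $T_\infty$ within the interval $[1/8,1/4]$. Initial laws with unbounded support are not treated.

\end{document}
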